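# ON-POLICY RESIDUALS FOR STOCHASTIC OPTIMAL CONTROL: OPTIMALITY CERTIFICATES WITHOUT COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Physics-informed solvers for Hamilton–Jacobi–Bellman (HJB) equations minimize a mean-square residual. Existing residual bounds control the learned policy only when the collocation points cover the unknown optimal trajectories. We prove that it suffices to sample the learned closed loop. For nonlinear drift-controlled diffusions, the standard deviation of the residual along this loop bounds the distance between the network gradient and the Pontryagin costate. The constant is explicit, independent of the network, and sharp up to a universal factor. It has no explicit dependence on the dimension. For convex problems this certifies global optimality without boundary data, and under strong convexity the excess cost is at most proportional to the loss itself. For convex problems with nonexpansive dynamics, damped policy iteration with on-policy collocation converges globally at every discount rate, with polynomially many iterations and collocation points. In contrast, on a box-constrained linear-quadratic regulator, every fixed collocation distribution admits a function with exponentially small loss whose policy has constant relative excess cost.

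## 1 INTRODUCTION

Physics-informed policy iteration (PINN-PI) replaces each linear equation in Howard's algorithm by a least-squares fit of a neural network at random points. Kim et al. (2025) proposed it for discounted stochastic control. They sought an $L^2$ theory that lets one monitor policy quality during training in high dimension, and they listed dimension-adaptive sampling as an open direction.

Their estimate concerns the Lebesgue norm of the residual on all of $\mathbb R^d$. It assumes a bounded drift and a discount that is large compared with the inverse noise variance. Their main benchmark, the linear-quadratic regulator (LQR) with controls in $[-1,1]^d$, has unbounded drift, small noise, and controls of size $\sqrt d$. In this regime different policies can visit almost disjoint regions. The usual verification argument needs the residual along both the learned and the optimal trajectories, and the latter cannot be sampled before the problem is solved.

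In this work we remove the optimal trajectories from the estimate. The gradient of the residual is the defect in Pontryagin's adjoint equation. We show that the noise already present in the system allows this gradient to be integrated by parts along the closed loop, however irregular the policy is. Our main contributions are:

- We bound the costate error by the on-policy residual, for nonlinear dynamics and nonconvex costs (Theorem 1).
- We deduce a certificate of global optimality for convex problems, which is quadratic in the residual under strong convexity (Theorem 2).
- We prove that damped on-policy PINN-PI reaches an approximate local minimum, and for convex problems an approximate global minimum, with polynomial constants (Theorem 3 and Corollary 2).
- We show that the certificate is sharp, and that its constant becomes exponential without either convexity or on-policy sampling (Theorem 4).

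## 2 RELATED WORK

**Physics-Informed Policy Iteration.** Policy iteration is due to Howard (1960). Kerimkulov et al. (2020) proved exponential convergence for diffusions, and Meng et al. (2024) studied a neural version for deterministic control. A revised version of Kim et al. (2025) gives interior bounds from $L^p$ residuals with $p>d$, using a buffer region and a contraction condition. It also reports experiments in which on-policy collocation is an effective safeguard. Our results give that practice a guarantee.

**Residual Bounds and Coverage.** Wang et al. (2022) showed that Lebesgue $L^p$ stability can require $p$ of order $d$. Liu (2026) derives certificates from pointwise residual bounds. The estimate closest to ours is Proposition 2.5 of Hebner et al. (2026), which uses mean-square residuals along both the greedy control and a near-optimal control. In reinforcement learning, the same requirement appears as a concentrability or distribution-mismatch coefficient (Kakade & Langford, 2002; Munos, 2003; Bhandari & Russo, 2024). Our damping is modeled on the conservative update of Kakade and Langford.

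**Maximum Principle and Convexity.** Sufficiency of the maximum principle under convexity is classical (Yong & Zhou, 1999). Fairbank & Alonso (2011) observed, in deterministic problems, that consistency of value *gradients* along a greedy trajectory gives local extremality. Global convergence is known for policy gradient over linear policies in unconstrained LQR (Fazel et al., 2018), and for certain methods driven by the adjoint equation (Reisinger et al., 2023). We use only the scalar residual, with no control of its derivatives.

**Regularization by Noise.** Proposition 1 is related to Davie's (2007) bound on time integrals of gradients along Brownian paths, and to Föllmer's (1986) control of Fisher information by entropy. Its proof combines the Feynman–Kac formula with an entropy inequality, as in the theory of hydrodynamic limits (Kipnis & Landim, 1999). Proposition 2 uses coupling by change of measure (Arnaudon et al., 2006). To our knowledge, the resulting certificates and convergence theorem are new.

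## 3 INFINITE-HORIZON STOCHASTIC OPTIMAL CONTROL

Fix $\lambda,\nu>0$. Let $W$ be a Brownian motion in $\mathbb R^d$, and let $X_0$ be an independent bounded initial state, possibly deterministic. Let $\mathcal U$ be the set of progressively measurable controls with values in $U\subset\mathbb R^m$. We consider
$$dX_t=b(X_t,u_t)\,dt+\sqrt\nu\,dW_t,\qquad J(u)=\lambda\,\mathbb E\int_0^\infty e^{-\lambda t}\ell(X_t,u_t)\,dt,\qquad J^*=\inf_{\mathcal U}J .$$
Any constant invertible diffusion matrix reduces to this case by a linear change of variables.

**Notations.** We write $|\cdot|$ for Euclidean and operator norms. For progressively measurable processes, put
$$\langle Y,Z\rangle=\lambda\,\mathbb E\int_0^\infty e^{-\lambda t}Y_t\cdot Z_t\,dt,\qquad \|Y\|^2=\langle Y,Y\rangle .$$
The occupation measure $\mu^u$ is the law of $X$ at an independent exponential time of rate $\lambda$. We write $\mu(\phi)=\int\phi\,d\mu$, and $\|\phi\|_{p,\mu}$ for the $L^p(\mu)$ norm.

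**Assumption 1.** *The following conditions hold throughout.*

*(A1) $U$ is compact and convex.*

*(A2) $b(x,a)=Ax+f(x,a)$, where $f$ is $C^1$ with bounded derivatives and $|f|\le\beta$.*

*(A3) $\ell$ is $C^1$ and $|\nabla\ell(x,a)|\le C(1+|x|)$.*

*(A4) There are $\omega<\lambda/2$ and a symmetric matrix $I\preceq S\preceq K^2I$ such that $z^\top S\,\partial_xb(x,a)z\le\omega\,z^\top Sz$ for all $x,a,z$.*

Set
$$L_x=\sup|\partial_xb|,\qquad L_a=\sup|\partial_ab|,\qquad \Lambda=\lambda+L_x,\qquad T=\frac{K}{\lambda/2-\omega}.$$
The number $\omega$ dominates the real parts of the eigenvalues of $\partial_xb$, so $T\Lambda\ge1$.

Since $f$ is bounded, $Az=\lim_{t\to\infty}t^{-1}\int_0^t\partial_xb(sz,a)z\,ds$. Hence $|A|\le L_x$, and $A$ also satisfies (A4). It follows that $\mathbb E|X_t|^2\le C(1+t)^2e^{2\omega_+t}$, so $\|X\|<\infty$.

Write $|z|_S^2=z^\top Sz$. By (A4), the states of two controls satisfy
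$$|X'_t-X_t|_S\le K\int_0^te^{\omega(t-s)}|b(X_s,u'_s)-b(X_s,u_s)|\,ds. \tag{1}$$

Every Borel feedback $a:\mathbb R^d\to U$ gives a unique strong Markov solution, by Veretennikov (1981) and localization. We identify $a$ with the control $a(X_t)$. By Girsanov's theorem, $X_t$ has a density for $t>0$.

**Residuals.** Let $\mathcal V$ consist of the $C^3$ functions whose derivatives up to order three grow polynomially and whose gradient grows at most linearly. It contains all tanh networks, with or without an added quadratic. The growth constants never enter our estimates. For $v\in\mathcal V$ define
$$\mathcal T[v,a]=\lambda v-\tfrac\nu2\Delta v-b(\cdot,a)\cdot\nabla v-\ell(\cdot,a),\qquad r_v=\max_{a\in U}\mathcal T[v,a].$$
The HJB equation is $r_v=0$. A *greedy policy* $\pi_v$ is any Borel choice of maximizer. Itô's formula gives, for every $u\in\mathcal U$,
$$J(u)=\lambda\,\mathbb Ev(X_0)-\lambda\,\mathbb E\int_0^\infty e^{-\lambda t}\,\mathcal T[v,u_t](X_t)\,dt. \tag{2}$$

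**Costates.** Fix $u$ with state $X$. For a process $w$, let $Z^w$ solve $\dot Z=\partial_xb(X,u)Z+w$ with $Z_0=0$. By (A4) and Young's convolution inequality,
$$\|Z^w\|\le T\|w\|. \tag{3}$$
Let $\Phi_{s,t}$ be the fundamental matrix of this equation. The Pontryagin costate is
$$P_t=\mathbb E\Big[\int_t^\infty e^{-\lambda(s-t)}\Phi_{s,t}^\top\nabla_x\ell(X_s,u_s)\,ds\,\Big|\,\mathcal F_t\Big].$$
By Fubini's theorem, $\langle P,w\rangle=\langle\nabla_x\ell(X,u),Z^w\rangle$.

For $u'\in\mathcal U$, the right derivative of $J((1-s)u+su')$ at $s=0$ is
$$J'(u;u'-u)=\langle P,w\rangle+\langle\nabla_a\ell(X,u),u'-u\rangle,\qquad w=\partial_ab(X,u)(u'-u). \tag{4}$$
Indeed, the difference quotients of the state converge pathwise to $Z^w$. By (1) they are bounded by $Cte^{\omega_+t}$, so dominated convergence applies.

**Assumption 2.** *The following conditions are used only where stated.*

*(B1) $b$ is affine in $a$, and $\ell$ is convex in $a$.*

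*(B2) For some $\kappa\ge0$, the functional $J(u)-\frac\kappa2\|u\|^2$ is convex on $\mathcal U$.*

Both hold when $b=Ax+Ba$ and $\ell(x,a)-\frac\kappa2|a|^2$ is jointly convex, because the state is then affine in the control. Appendix A.3 gives a nonlinear class in which they hold above a discount threshold independent of $\nu$.

## 4 THE ON-POLICY CERTIFICATE

The quantity we monitor is the standard deviation of the residual along the greedy closed loop:
$$\mathcal E(v)=\min_{c\in\mathbb R}\|r_v-c\|_{2,\mu^{\pi_v}} .$$
It can be estimated from rollouts of $\pi_v$, and $\mathcal E(v)^2$ is at most the mean-square residual under that sampling.

Call an adapted process $Z$ a *test process* if it is absolutely continuous with bounded derivative, starts at zero, and vanishes after a deterministic time. The following inequality gains one derivative without any regularity of the policy.

**Proposition 1** (Integration by parts along a closed loop). *Let $X$ be the state under a Borel feedback $a$. Let $\phi$ be locally Lipschitz with polynomially growing gradient. For every test process $Z$,*
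$$|\langle\nabla\phi(X),Z\rangle|\le6\Big(\frac\beta\nu+\sqrt{\frac\Lambda\nu}\Big)\|\phi\|_{2,\mu^a}\Big(\|Z\|+\frac{\|\dot Z\|}{2\Lambda}\Big). \tag{5}$$
*If $x\mapsto b(x,a(x))$ is $L_\pi$-Lipschitz, then also*
$$|\langle\nabla\phi(X),Z\rangle|\le(\lambda\nu)^{-1/2}\|\phi\|_{2,\mu^a}\big(L_\pi\|Z\|+\|\dot Z\|\big). \tag{6}$$

The proof is in Appendix A.1.

**Theorem 1** (The residual controls the costate error). *Let $v\in\mathcal V$, and let $X$ and $P$ be the state and costate of $\pi_v$. Then*
$$\|\nabla v(X)-P\|\le\Theta\,\mathcal E(v),\qquad \Theta=12\,T\Big(\frac\beta\nu+\sqrt{\frac\Lambda\nu}\Big).$$
*If the closed-loop drift is $L_\pi$-Lipschitz, then $\Theta$ may be replaced by*
$$\Theta'=\frac{1+(L_x+L_\pi)T}{\sqrt{\lambda\nu}} .$$

*Proof.* We may assume $\mathcal E(v)<\infty$. The function $r=r_v$ is locally Lipschitz with polynomially growing gradient. For fixed $x$, the function $y\mapsto r(y)-\mathcal T[v,\pi_v(x)](y)$ is nonnegative and vanishes at $y=x$. So wherever $r$ is differentiable,
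$$\nabla r=\lambda\nabla v-\tfrac\nu2\nabla\Delta v-D^2v\,b-(\partial_xb)^\top\nabla v-\nabla_x\ell ,$$
with the coefficients evaluated at $(x,\pi_v(x))$. No derivative of $\pi_v$ appears. Since $X_t$ has a density, the identity holds at $X_t$ almost surely for each $t>0$.

For a test process $Z$, Itô's formula for $e^{-\lambda t}\nabla v(X_t)\cdot Z_t$ now yields
$$\langle\nabla v(X),\dot Z-\partial_xb\,Z\rangle-\langle\nabla_x\ell,Z\rangle=\langle\nabla r(X),Z\rangle. \tag{7}$$
We bound the right side by (5), with $\phi=r-\mu^{\pi_v}(r)$.

Let $w$ be bounded, and take $Z=\chi_nZ^w$ with $\chi_n(t)=\min\{1,(n-t)_+\}$. By (3), $Z\to Z^w$ and $\dot Z\to\dot Z^w$ in $\|\cdot\|$. Both $\nabla v(X)$ and $\nabla_x\ell$ have finite norm, so the left side of (7) tends to $\langle\nabla v(X)-P,w\rangle$. Moreover,
$$\|Z^w\|+\frac{\|\dot Z^w\|}{2\Lambda}\le\Big(T+\frac{L_xT+1}{2\Lambda}\Big)\|w\|\le2T\|w\| .$$
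Thus $|\langle\nabla v(X)-P,w\rangle|\le\Theta\,\mathcal E(v)\|w\|$. Bounded processes are dense, which proves the first claim. Using (6) in place of (5) gives $\Theta'$. $\square$

**Theorem 2** (Global optimality without coverage). *Let $v\in\mathcal V$ and $u=\pi_v$. For every $u'\in\mathcal U$,*
$$J'(u;u'-u)\ge-L_a\Theta\,\mathcal E(v)\,\|u'-u\|. \tag{8}$$
*Under (B1) and (B2),*
$$J(\pi_v)-J^*\le2\beta\,\Theta\,\mathcal E(v). \tag{9}$$
*If in addition $\kappa>0$, then*
$$J(\pi_v)-J^*\le\frac{L_a^2\Theta^2}{2\kappa}\,\mathcal E(v)^2. \tag{10}$$
*For a Lipschitz closed loop, all three bounds also hold with $\Theta'$.*

*Proof.* Let $w$ be as in (4). The action $u_t$ minimizes $b(X_t,\cdot)\cdot\nabla v(X_t)+\ell(X_t,\cdot)$ over the convex set $U$. Hence
$$\nabla v(X_t)\cdot w_t+\nabla_a\ell(X_t,u_t)\cdot(u_t'-u_t)\ge0 .$$
Together with (4) and Theorem 1, this gives
$$J'(u;u'-u)\ge\langle P-\nabla v(X),w\rangle\ge-\Theta\,\mathcal E(v)\|w\|,$$
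which implies (8). Under (B2) we obtain
$$J(u)-J(u')\le\Theta\,\mathcal E(v)\|w\|-\tfrac\kappa2\|u'-u\|^2 .$$
Under (B1), $w=f(X,u')-f(X,u)$, so $\|w\|\le2\beta$ and (9) follows. For (10), use $\|w\|\le L_a\|u'-u\|$ and maximize over $\|u'-u\|$. $\square$

The optimal value is certified too. By (2) and (9),
$$|\lambda\,\mathbb Ev(X_0)-J^*|\le(1+2\beta\Theta)\,\|r_v\|_{2,\mu^{\pi_v}} .$$

**Corollary 1** (Box-constrained LQR). *Let $b=Ax+Ba$, $U=[-1,1]^d$, and $\ell=x^\top Qx+|a|^2$, with $Q\succeq0$ and $\nu\le1$. Every $v\in\mathcal V$ satisfies*
$$J(\pi_v)-J^*\le C\min\Big\{\frac d{\nu^2},\ \frac{(1+\sup|D^2v|)^2}{\nu}\Big\}\,\mathcal E(v)^2,$$
*where $C$ depends only on $|A|,|B|,\lambda,T$.*

*Proof.* Apply (10) with $\beta=|B|\sqrt d$ and $\kappa=2$. The greedy policy is the projection of $-\frac12B^\top\nabla v$ onto $U$, so $L_\pi\le|A|+\frac12|B|^2\sup|D^2v|$. $\square$

For LQR, (A4) holds exactly when every eigenvalue of $A$ has real part below $\lambda/2$. When $Q\succ0$, this is also necessary for finite cost. Indeed, suppose $y^*A=\zeta y^*$ with $y\neq0$ and $\operatorname{Re}\zeta\ge\lambda/2$. Then $e^{-\zeta t}y^*X_t$ is a uniformly bounded term plus a Gaussian whose variance stays bounded below for $t\ge1$. So $\mathbb E|X_t|^2\ge ce^{\lambda t}$ for every control. Corollary 1 therefore covers every such regulator with finite value. The 5D matrix listed by Kim et al. (2025) is outside this range: its entries are positive and its row sums exceed $0.8$, while $\lambda=0.5$.

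## 5 ON-POLICY PHYSICS-INFORMED POLICY ITERATION

Theorem 2 evaluates a given network. We now show that policy iteration can also be run with on-policy samples alone. In this section we assume (B1) and $\omega\le0$, and $\lambda>0$ is arbitrary. Put
$$\Pi=1+\frac{\beta^2}{\lambda\nu},\qquad \tau=\frac1{7\sqrt\Pi},\qquad M_0=\sup_{u\in\mathcal U}\big\|\max_a|\ell(\cdot,a)|\big\|_{2,\mu^u}.$$
Since $\omega\le0$, each moment of $X_t$ grows polynomially in $t$, uniformly over controls. In particular $M_0<\infty$.

---
**Algorithm 1** On-policy PINN-PI

1. **Input:** a Borel feedback $a_0$ and a sample size $N$.
2. **For** $n=0,1,2,\dots$:
   - **Collocation:** draw $x_1,\dots,x_N$ independently from $\mu_n:=\mu^{a_n}$, by stopping rollouts at exponential times.
   - **Evaluation:** fit $v_n\in\mathcal V$ using the loss $\frac1N\sum_i\mathcal T[v,a_n](x_i)^2$.
   - **Improvement:** set $a_{n+1}=(1-\tau)a_n+\tau\pi_{v_n}$.

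---

The policy $a_n$ is not greedy for $v_n$, so Theorem 1 does not apply to it. We use a finite-step estimate instead. It says that every control covers all controls a polynomially small fraction of the way toward any competitor.

**Proposition 2** (Local coverage). *Let $q\ge2$, $1/p+1/q=1$, and $s=1/(20q^2K\Pi)$. For all $u,u'\in\mathcal U$ and Borel $\phi\ge0$,*
$$\mu^{(1-s)u+su'}(\phi)\le2\|\phi\|_{p,\mu^u}.$$

The proof is in Appendix A.2.

**Theorem 3** (Convergence from on-policy residuals). *Let $\varepsilon>0$ and $n\ge1$. Suppose that $\|\mathcal T[v_j,a_j]\|_{2,\mu_j}\le\varepsilon$ for all $j<n$. Define*
$$q=3\log_2\!\big(5\sqrt\Pi\,(1+M_0/\varepsilon)\big),\qquad s=\frac1{20q^2K\Pi},\qquad \alpha=\frac1{560\,q^2K\,\Pi^{3/2}},$$
*and write $e_j=J(a_j)-J^*$.*

*(i) For some $1\le j\le n$, the control process $u$ of $a_j$ satisfies*
$$J(u)\le\inf_{u'\in\mathcal U}J\big((1-s)u+su'\big)+37\sqrt\Pi\,\Big(\varepsilon+\frac{e_0}n\Big).$$

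*(ii) Under (B2), with $\kappa=0$ allowed,*
$$J(a_n)-J^*\le(1+\alpha)^{-n}e_0+\frac{2\varepsilon}\alpha .$$

*Proof.* Fix $j<n$ and put
$$\rho=\mathcal T[v_j,a_j],\qquad g=r_{v_j}-\rho\ge0,\qquad \gamma_j=\mu_{j+1}(g).$$

*Step 1: consecutive occupation measures.* The drifts of $a_j$ and $a_{j+1}$ differ by at most $2\tau\beta$. Their Girsanov density on $[0,t]$ therefore has fourth moment at most $e^{24\tau^2\beta^2t/\nu}\le e^{\lambda t/2}$. By Jensen's inequality, $D=d\mu_{j+1}/d\mu_j$ satisfies $\mu_j(D^4)\le2$. Consequently
$$\|D-1\|_{2,\mu_j}\le1,\qquad \|\phi\|_{3/2,\mu_{j+1}}\le2^{1/6}\|\phi\|_{2,\mu_j}\le1.2\,\|\phi\|_{2,\mu_j}. \tag{11}$$

*Step 2: descent.* By (B1), $\mathcal T[v_j,a_{j+1}]\ge\rho+\tau g$. Subtracting the identities (2) for the two policies and using (11), we get
$$e_{j+1}\le e_j-\tau\gamma_j+\varepsilon. \tag{12}$$

*Step 3: an energy bound.* Write $\ell_j=\ell(\cdot,a_j)$. Itô's formula for $e^{-\lambda t}v_j(X_t)^2$ under $a_j$ gives
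$$\nu\,\mu_j(|\nabla v_j|^2)+\lambda\,\mathbb Ev_j(X_0)^2=\mu_j\big(2v_j(\ell_j+\rho)-\lambda v_j^2\big)\le\frac{(M_0+\varepsilon)^2}\lambda .$$
Also $g\le2\beta|\nabla v_j|+2\max_a|\ell|$. By (11),
$$\|g\|_{3/2,\mu_{j+1}}\le\bar M:=5\sqrt\Pi\,(M_0+\varepsilon).$$
Our choice of $q$ gives $q>3$ and $(\bar M/\varepsilon)^{3/q}=2$. Let $p$ be the conjugate exponent of $q$. Interpolation between $L^1$ and $L^{3/2}$ gives
$$\|g\|_{p,\mu_{j+1}}\le\gamma_j^{1-3/q}\bar M^{3/q}\le2(\gamma_j+\varepsilon). \tag{13}$$

*Step 4: comparison with nearby controls.* Let $u$ be the control process of $a_{j+1}$, and let $u^s=(1-s)u+su'$. Since $\mathcal T[v_j,\cdot]\le\rho+g$, identity (2) gives
$$J(a_j)-J(u^s)\le\varepsilon+\mu^{u^s}(|\rho|+g).$$
Proposition 2, (11) and (13) bound the last term by $6.4\varepsilon+4\gamma_j$. Combining this with (12),
$$J(a_{j+1})\le J(u^s)+9\varepsilon+4\gamma_j\qquad\text{for every }u'\in\mathcal U. \tag{14}$$

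Summing (12) shows that $\min_{j<n}\gamma_j\le(\varepsilon+e_0/n)/\tau$. Inserting this in (14) proves (i).

Under (B2), $J(u^s)\le(1-s)J(a_{j+1})+sJ(u')$. Taking the infimum over $u'$ in (14) gives $s\,e_{j+1}\le9\varepsilon+4\gamma_j$. Since $\alpha=\tau s/4$, inequality (12) now yields $(1+\alpha)e_{j+1}\le e_j+2\varepsilon$. Iterating proves (ii). $\square$

The hypothesis can be checked from the training losses.

**Corollary 2** (Finitely many collocation points). *Suppose the networks $v_\theta$ have parameters $\theta\in[-1,1]^k$. Suppose that for all $x$ and $a\in U$, the map $\theta\mapsto\mathcal T[v_\theta,a](x)$ has absolute value and $\ell^\infty$-Lipschitz constant at most $R(1+|x|^2)$. Let $M_1=\sup_u\|(1+|x|^2)^2\|_{2,\mu^u}$, and take*
$$N\ge Ck\,\Big(\frac{nR^2M_1}{\delta\varepsilon^2}\Big)^2$$
*with $C$ universal. Then the following holds with probability at least $1-\delta$: if the first $n$ training losses are at most $\varepsilon^2/2$, the conclusions of Theorem 3 hold.*

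*Proof.* Condition on the history before iteration $j$. The squared residuals have envelope $F=R^2(1+|x|^2)^2$ and are $2F$-Lipschitz in $\theta$. Their bracketing number at scale $\eta\|F\|_{2,\mu_j}$ is therefore at most $(1+4/\eta)^k$.

The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) bounds the expected uniform deviation by a universal multiple of $N^{-1/2}$ times the bracketing integral. Here this is at most $CR^2M_1\sqrt{k/N}$. Markov's inequality and a union bound make all $n$ deviations at most $\varepsilon^2/2$. $\square$

Consider the regulator of Corollary 1 with $\omega\le0$ and with $|B|,|Q|,K,\lambda$ fixed. Then $\Pi=O(d/\nu)$, and $M_0,M_1$ are polynomial in $d$ and the bound on $|X_0|$. Up to logarithms, $O((d/\nu)^{3/2})$ iterations reach excess cost $O((d/\nu)^{3/2}\varepsilon)$.

## 6 SHARPNESS AND COUNTEREXAMPLES

**Theorem 4.** *Each statement below holds for a problem satisfying Assumption 1 and (B1), with $X_0=0$.*

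*(i) For all $\beta,\lambda,\nu>0$, there is a linear-convex problem for which the constant $\Theta$ in Theorem 1 cannot be reduced by a factor $34$, nor the constant in (9) by a factor $68$.*

*(ii) Without (B2), there is a fixed one-dimensional problem such that, for every small $\nu$, some $v\in\mathcal V$ has $\mathcal E(v)\le e^{-1/\nu}$ and $J(\pi_v)-J^*\ge1/10$.*

*(iii) Let $b=a$, $U=[-1,1]^d$, $\ell=|x|^2+|a|^2$ and $\lambda=\nu=1$. For all large $d$ and every probability measure $\mathsf m$ on $\mathbb R^d$, some $v\in\mathcal V$ has*
$$\|r_v\|_{2,\mathsf m}\le40\,d\,e^{-d/1600},\qquad J(\pi_v)-J^*\ge\frac d{200}\ge\frac{J^*}{200}.$$

In (iii), $\mathsf m$ may even be the occupation measure of the optimal policy.

*Proof.* (i) Take $d=1$, $b=a\in[-\beta,\beta]$, $\ell=x$, and $v=\eta x^2$ with $\eta>0$. Then $\pi_v=-\beta\operatorname{sign}x$. The resolvent Fokker–Planck equation shows that its occupation density is $\frac\xi2e^{-\xi|x|}$, where
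$$\xi=\frac{\beta+\sqrt{\beta^2+2\lambda\nu}}\nu\ge\frac\beta\nu+\sqrt{\frac\lambda\nu}=\frac{\lambda\Theta}{24}.$$
Here $K=1$ and $\omega=0$. We have $P=1/\lambda$, $J(\pi_v)=0$ and $J^*=-\beta/\lambda$.

As $\eta\to0$, we have $\mathcal E(v)\to\sqrt2/\xi$ and $\|\nabla v(X)-P\|\to1/\lambda$. Both claims follow from $24\sqrt2<34$.

(ii) Keep these dynamics and networks, with $\beta=\lambda=1$. Take $\ell=-\chi$, where $\chi$ is smooth and $\mathbf 1_{[2,\infty)}\le\chi\le\mathbf 1_{[1,\infty)}$. As $\eta\to0$, the residual tends to $\chi$ in $L^2(\mu^{\pi_v})$, and $\mu^{\pi_v}([1,\infty))\le\frac12e^{-2/\nu}$. This gives the bound on $\mathcal E(v)$.

As $\nu\to0$ we have $J(\pi_v)\to0$. The cost of the constant control $1$ has limit at most $-e^{-2}<-1/10$.

(iii) For $\sigma\in\{-1,1\}^d$ let
$$E_\sigma=\{x:\ \sigma\cdot x>d/4,\ |x|<5\sqrt d\}.$$
By Hoeffding's inequality, each $x$ lies in at most a fraction $e^{-d/800}$ of these sets. Choose $\sigma$ with $\mathsf m(E_\sigma)\le e^{-d/800}$. Choose a smooth $\chi$ with $0\le\chi\le\mathbf 1_{E_\sigma}$ that equals one on $\{\sigma\cdot x\ge d/2,\ |x|\le4\sqrt d\}$.

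Let $v$ be the value function for the running cost $\ell-40d\chi$. Using the same control from two starting points gives $|\nabla v|\le C(1+|x|)$. The function $v$ solves its HJB equation, whose Hamiltonian $\min_a(a\cdot z+|a|^2)$ is Lipschitz and $C^{1,1}$ in $z$. Interior $W^{2,p}$ and Schauder estimates on unit balls then show that $v\in\mathcal V$. Its residual for the original problem is $r_v=-40d\chi$, which gives the first bound.

The constant control $\sigma$ has $J(\sigma)=4d$. Considering times in $[1,2]$ shows that $\mu^\sigma(\chi)\ge1/5$ for large $d$. Since $\pi_v$ is optimal for the modified cost,
$$J(\pi_v)-40d\,\mu^{\pi_v}(\chi)\le-4d .$$
As $J\ge0$, it follows that $\mu^{\pi_v}(\chi)\ge1/10$. So the state $X$ of $\pi_v$ satisfies $\|\sigma\cdot X\|\ge d/13$.

The original problem has a unique optimal state $X^*$ by strong convexity. Its law is invariant under changing the sign of any one coordinate. Thus
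$$\|\sigma\cdot X^*\|^2=\|X^*\|^2\le J^*\le J(0)=d .$$
Expanding the quadratic functional at its minimizer gives, for large $d$,
$$J(\pi_v)-J^*\ge\|X-X^*\|^2\ge(\sqrt d/13-1)^2\ge d/200 .\qquad\square$$

## 7 DISCUSSION

For convex problems, the ordinary mean-square residual measures policy quality with polynomial constants, provided it is sampled along the learned closed loop. No distribution fixed in advance has this property. For nonconvex problems satisfying Assumption 1, the same quantity certifies approximate stationarity. Theorem 4(ii) shows that a global certificate can then require exponentially small loss.

The results have three limitations.

- As in Kim et al. (2025), the iteration theorem assumes that training reaches a prescribed tolerance. We do not bound the network size or the optimization effort needed to reach it.
- Rollouts and greedy maximizations are taken to be exact.
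- Theorem 3 requires damping and $\omega\le0$, whereas the certificates allow every $\omega<\lambda/2$.

Degenerate noise, controlled volatility, and the optimal constant in (10) remain open here.

## REFERENCES

- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Oper. Res.*, 2024.
- A. M. Davie. Uniqueness of solutions of stochastic differential equations. *IMRN*, 2007.
- M. Fairbank, E. Alonso. The local optimality of reinforcement learning by value gradients, and its relationship to policy gradient learning. Preprint, 2011.
- M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.
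- J. Hebner, S. N. Cohen, F. de Feo, J. Sirignano. Deep Hilbert–Galerkin methods for partially observed stochastic control. arXiv:2612.02035, 2026.
- R. Howard. *Dynamic Programming and Markov Processes*. 1960.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- B. Kerimkulov, D. Šiška, Ł. Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM J. Control Optim.*, 2020.
- Y. Kim, M. Kim, Y. Kim, N. Cho. Neural policy iteration for stochastic optimal control: a physics-informed approach. arXiv:2508.01718, 2025. Revised as *Physics-informed policy iteration for high-dimensional Hamilton–Jacobi–Bellman equations: interior error bounds without boundary data*.
- C. Kipnis, C. Landim. *Scaling Limits of Interacting Particle Systems*. 1999.
- J. Liu. Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton–Jacobi–Bellman equations. arXiv:2603.19545, 2026.
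- Y. Meng et al. Physics-informed neural network policy iteration: algorithms, convergence, and verification. *ICML*, 2024.
- R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.
- C. Reisinger, W. Stockinger, Y. Zhang. Linear convergence of a policy gradient method for some finite horizon continuous time control problems. *SIAM J. Control Optim.*, 2023.
- A. van der Vaart. *Asymptotic Statistics*. 1998.
- A. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.*, 1981.
- C. Wang, S. Li, D. He, L. Wang. Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? *NeurIPS*, 2022.
- J. Yong, X. Y. Zhou. *Stochastic Controls*. 1999.

## A APPENDIX

### A.1 PROOF OF PROPOSITION 1

Put $h=1/(2\Lambda)$, so that $h|A|\le1/2$ and $h\lambda\le1/2$. In Steps 1 and 2, the process starts from a fixed point $x$.

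*Step 1: an energy estimate.* Let $dY=AY\,dt+\sqrt\nu\,dW$ with $Y_0=x$. Then $Y_t$ is Gaussian, with mean $m_t=e^{tA}x$ and covariance $\Sigma_t=\nu\int_0^te^{sA}e^{sA^\top}ds$. For $F\in C_c^\infty((0,h)\times\mathbb R^d;\mathbb R^d)$ define
$$\mathcal DF=\operatorname{div}F-F\cdot\Sigma_t^{-1}(y-m_t),\qquad G=\mathcal DF-\tfrac2\nu|F|^2,$$
$$\psi(t,y)=\mathbb E\Big[\exp\int_t^hG(s,Y_s)\,ds\ \Big|\ Y_t=y\Big].$$
The function $\psi$ is smooth, is bounded above and away from zero, and has bounded spatial derivatives. It solves
$$\partial_t\psi+Ay\cdot\nabla\psi+\tfrac\nu2\Delta\psi=-G\psi,\qquad \psi(h,\cdot)=1 .$$
At $(t,Y_t)$, Gaussian integration by parts gives $\mathbb E[\psi^2\mathcal DF]=-2\mathbb E[\psi F\cdot\nabla\psi]$. Therefore
$$\frac d{dt}\mathbb E\,\psi(t,Y_t)^2=\mathbb E\big[\nu|\nabla\psi|^2-2G\psi^2\big]=\nu\,\mathbb E\big|\nabla\psi+\tfrac2\nu\psi F\big|^2\ge0,$$
and so $\psi(0,x)\le1$.

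Now apply Itô's formula to $\log\psi$ along the controlled process $X$:
$$0\le-\log\psi(0,x)=\mathbb E\int_0^h\Big(-G-\tfrac\nu2|\nabla\log\psi|^2+f\cdot\nabla\log\psi\Big)dt\le\frac{\beta^2h}{2\nu}-\mathbb E\int_0^hG(t,X_t)\,dt .$$
Replacing $F$ by its real multiples and optimizing, we obtain
$$\Big|\mathbb E\int_0^h\mathcal DF(t,X_t)\,dt\Big|\le\frac{2\beta\sqrt h}\nu\Big(\mathbb E\int_0^h|F(t,X_t)|^2dt\Big)^{1/2}. \tag{15}$$

*Step 2: one time window.* For $0<t\le h$ we have $|\Sigma_t^{-1}|\le1.6/(\nu t)$ and $|X_t-Y_t|\le1.3\beta t$. So for $|z|\le1$,
$$\big(\mathbb E|z\cdot\Sigma_t^{-1}(X_t-m_t)|^2\big)^{1/2}\le\frac{1.3}{\sqrt{\nu t}}+\frac{2.1\beta}\nu. \tag{16}$$

Let $z_t$ be continuous and deterministic, with $|z_t|\le1$. By cutoff and mollification, (15) extends to $F(t,y)=\phi(y)z_t$. Dominated convergence applies because $X_t$ has a density and all moments, and because the right side of (16) is integrable in $t$. With $R_t=(\mathbb E\phi(X_t)^2)^{1/2}$, estimates (15) and (16) give
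$$\Big|\mathbb E\int_0^h\nabla\phi(X_t)\cdot z_t\,dt\Big|\le\frac{4.1\beta\sqrt h}\nu\Big(\int_0^hR_t^2\,dt\Big)^{1/2}+1.3\int_0^h\frac{R_t}{\sqrt{\nu t}}\,dt. \tag{17}$$

*Step 3: summing the windows.* Since $Z_0=0$,
$$Z_t=\int_{(t-h)_+}^t\Big[\frac{Z_s}h+\Big(1-\frac{t-s}h\Big)\dot Z_s\Big]ds .$$
Hence
$$\langle\nabla\phi(X),Z\rangle=\lambda\int_0^\infty e^{-\lambda s}\,\mathbb E\int_0^h\nabla\phi(X_{s+t})\cdot z_{s,t}\,dt\,ds,\qquad z_{s,t}=e^{-\lambda t}\Big[\frac{Z_s}h+\Big(1-\frac th\Big)\dot Z_s\Big].$$
The vector $z_{s,t}$ is $\mathcal F_s$-measurable, and $|z_{s,t}|\le|Z_s|/h+|\dot Z_s|$.

By the Markov property we may apply (17) conditionally on $\mathcal F_s$, with $R_{s,t}=\mathbb E[\phi(X_{s+t})^2\mid\mathcal F_s]^{1/2}$. For each $t\le h$,
$$\|R_{\cdot,t}\|\le e^{\lambda t/2}\|\phi\|_{2,\mu^a}\le1.3\,\|\phi\|_{2,\mu^a}.$$
The Cauchy–Schwarz inequality now gives
$$|\langle\nabla\phi(X),Z\rangle|\le1.3\Big(\frac{4.1\beta}\nu+\frac{2.6}{\sqrt{\nu h}}\Big)\|\phi\|_{2,\mu^a}\big(\|Z\|+h\|\dot Z\|\big),$$
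which implies (5).

*Step 4: Lipschitz closed loops.* For $\eta>0$, the process $X+\eta Z$ solves the closed-loop equation with an additional drift. This drift has size at most $\eta y_t$, where $y=|\dot Z|+L_\pi|Z|$ is bounded. Let $M^\eta$ be the Girsanov density that removes it. By uniqueness in law,
$$\mathbb E[\phi(X_t+\eta Z_t)-\phi(X_t)]=\mathbb E[(1-M_t^\eta)\,\phi(X_t+\eta Z_t)].$$
Itô's isometry gives $\limsup_{\eta\to0}\eta^{-2}\,\mathbb E(1-M_t^\eta)^2\le\nu^{-1}\mathbb E\int_0^ty_s^2\,ds$. Dividing by $\eta$ and letting $\eta\to0$, we get
$$|\mathbb E\,\nabla\phi(X_t)\cdot Z_t|\le\big(\mathbb E\phi(X_t)^2\big)^{1/2}\Big(\frac1\nu\,\mathbb E\int_0^ty_s^2\,ds\Big)^{1/2}.$$
Integrate against $\lambda e^{-\lambda t}dt$. The Cauchy–Schwarz inequality and Fubini's theorem give (6). $\square$

### A.2 PROOF OF PROPOSITION 2

We first record a consequence of Girsanov's theorem. Suppose $\tilde X$ solves $d\tilde X=(A\tilde X+\eta_t)\,dt+\sqrt\nu\,dW$, with $\eta$ adapted and $|\eta_t|\le\vartheta$. Let $Y$ start at the same point and solve the equation with $\eta=0$. In either direction, the Girsanov density on $[0,h]$ has $L^{2q}$ norm at most $e^{q\vartheta^2h/\nu}$. Let $p_0$ be conjugate to $2q$. Hölder's inequality gives
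$$\mathbb E\phi(\tilde X_h)\le e^{q\vartheta^2h/\nu}\big(\mathbb E\phi(Y_h)^{p_0}\big)^{1/p_0}, \tag{18}$$
and the same holds with $\tilde X$ and $Y$ exchanged.

Let $X$ and $X^s$ be the states of $u$ and $(1-s)u+su'$. Fix $t>0$ and put
$$h=sKt\le t,\qquad D=X^s_{t-h}-X_{t-h}.$$
By (1), (B1) and $\omega\le0$, we have $|e^{rA}D|\le|D|_S\le2sK\beta t=2\beta h$ for all $r\ge0$.

Condition on $\mathcal F_{t-h}$ and define
$$\tilde X_r=X^s_{t-h+r}-(1-r/h)\,e^{rA}D,\qquad 0\le r\le h .$$
This process starts at $X_{t-h}$ and ends at $X_t^s$. Its drift is $A\tilde X_r+f+e^{rA}D/h$, so (18) applies with $\vartheta=3\beta$.

Next apply the exchanged form of (18) to $\phi^{p_0}$ and the process $X_{t-h+r}$, with $\vartheta=\beta$. Since $p_0^2\le p$, the two inequalities and Jensen's inequality give
$$\mathbb E\phi(X_t^s)\le e^{10q\beta^2h/\nu}\big(\mathbb E\phi(X_t)^p\big)^{1/p}\le e^{\lambda t/(2q)}\big(\mathbb E\phi(X_t)^p\big)^{1/p}.$$
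Hölder's inequality for the measure $\lambda e^{-\lambda t}dt$ bounds the integral of the right side by $2^{1/q}\|\phi\|_{p,\mu^u}$. $\square$

### A.3 A NONLINEAR CLASS SATISFYING (B2)

Let $b=Ax+f_0(x)+Ba$ and $\ell=\ell_0(x)+\ell_1(a)$. Assume that:

- $\ell_1$ is $\kappa_0$-strongly convex;
- $|\nabla\ell_0|\le G_1$, and $\nabla\ell_0$ is $G_2$-Lipschitz;
- $\partial_xb$ is $L_2$-Lipschitz.

Then every costate satisfies $|P_t|\le G_1T$.

For two controls $u,u'$, Taylor's formula gives $X'-X=Z^w$ with $w=B(u'-u)+\eta$, where $|\eta|\le\frac12L_2|X'-X|^2$. Since $\nabla\ell_0$ is bounded, the identity $\langle\nabla\ell_0(X),Z^w\rangle=\langle P,w\rangle$ holds for this integrable $w$. Therefore
$$J(u')-J(u)-J'(u;u'-u)\ge\tfrac{\kappa_0}2\|u'-u\|^2-\tfrac12(G_2+G_1L_2T)\|X'-X\|^2 .$$
By (1), $\|X'-X\|\le T|B|\,\|u'-u\|$. So (B2) holds with
$$\kappa=\kappa_0-T^2|B|^2(G_2+G_1L_2T)$$
whenever this number is nonnegative. Since $T\to0$ as $\lambda\to\infty$, it is positive above a discount threshold that does not depend on $\nu$. $\square$
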